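# On the number of protected features that force trivial accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinzón et al. showed that on some data sources no classifier satisfying equal opportunity (EO) is more accurate than a constant. They obtain these sources by designing the prediction task and the protected feature together. We ask what happens when the task is given: can some choice of protected features force trivial accuracy, and how many are needed?

We characterize the tasks for which this is possible. They include every task with base rate $p\neq1/2$ in which each input is positive with probability at least some $\varepsilon>0$. For these tasks, the worst-case number of binary features needed is
$$\bigl(2+o(1)\bigr)\min\Bigl\{1,\frac{p}{1-p}\Bigr\}\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\qquad(\varepsilon\to0),$$
and we obtain an equally sharp formula for approximate EO. For $p<1/2$ we find exactly when a single feature always suffices. Finally, we show that one explicit predictor decides, apart from a boundary case, whether features that are each independent of the label can force trivial accuracy.

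## I. Introduction

Equal opportunity [3] asks that protected groups have the same true positive rate. Part of its appeal is that a perfect classifier satisfies it. With noisy labels, however, Pinzón, Palamidessi, Piantanida and Valencia [1] exhibited data sources on which the best classifier satisfying EO is a constant.

A data source has two ingredients. One is a prediction task, that is, a joint distribution of inputs and labels. The other is a decision about which groups to protect. In practice the task is usually fixed, while the list of protected features can grow. It is therefore natural to ask whether the impossibility is confined to a few bad tasks, or whether it awaits every task once enough features are protected.

In this paper we fix the task and choose the protected features in the worst possible way. We say that they *trivialize* the task if EO, imposed on each feature separately, implies trivial accuracy. The groups are worst-case objects, and we make no claim about particular demographic attributes.

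We obtain four results.

1. We characterize the tasks that can be trivialized (Theorem 1). No deterministic task can be. Every task with base rate $p\ne1/2$ can be, once its labels are flipped with any small positive probability.
2. Consider the tasks with base rate $p<1/2$ whose inputs are all positive with probability at least $\varepsilon$. Each of them can be trivialized by one binary feature if and only if $p\le 1/(2+\ln\frac{1-\varepsilon}{\varepsilon})$ (Theorem 2).
3. For every $p\neq 1/2$ we determine the worst-case number of features, including the leading constant (Theorem 3). This is our main result. It also gives the number needed for the impossibility to persist under approximate EO.
4. We give a predictor that satisfies EO for all label-independent features at once. If it is strictly worse than the best constant, then such features can trivialize the task (Theorem 4).

## II. Related works

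Trivial accuracy was first derived from EO together with differential privacy [4, 5]. The privacy assumption was removed in [1], and the journal version [2] characterizes the sources with one binary protected feature on which EO and non-trivial accuracy are compatible. These two papers are the closest to ours. They take the protected feature as part of the source, whereas we optimize over the features and count them. Our Lemma 1 is a many-feature criterion of the same kind as theirs. It follows from the Lagrangian method that is standard in fair classification [6], and we use it as a tool.

Other works vary different ingredients. Kearns et al. [7] study auditing and learning for a prescribed rich class of groups. Lechner et al. [8] fix a representation and let the task vary. Bachmat and Livni Navon [9] show that under a capacity constraint EO can have an unbounded price, even for groups with equal base rates. None of these asks how many groups a given task can withstand.

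Our main proof uses ideas from the study of subset sums. A sequence of positive subset sums of $n$ reals that doubles at each step has length $O(n\log n)$, by a lemma of Goemans (see [10, 11]). The maximal length is known to be $(\frac12+o(1))n\log_2n$ (see [12]). For geometric progressions, the bound with this constant was announced by Moulton [13], using entropy, and proved by Grozev [14], using determinants.

We need two variants of these facts, and we prove both. Lemma 2 approximates *every* number in a range. It adapts the Boolean-cube constructions used for coin weighing and threshold gates [16, 17, 18]. Lemma 3 accounts for how often each summand is used. It is the entropy form of the Erdős–Rényi coin-weighing argument [15].

## III. Preliminaries

Table I collects the notation. Relations between random variables are meant almost surely.

| Symbol | Meaning |
|---|---|
| $(X,Y)$ | Task: input and binary label |
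| $Q$, $p$ | Soft label $\mathbb E[Y\mid X]$ and base rate $\mathbb E[Y]$ |
| $A_1,\dots,A_m$ | Binary protected features |
| $\mu_j$ | $\mathbb P(A_j=1\mid Y=1)$ |
| $\hat Q$ | Predictor |
| $\Delta_j(\hat Q)$ | Opportunity difference for $A_j$ |
| $\tau$ | Trivial accuracy $\max\{p,1-p\}$ |
| $\mathcal T(p,\varepsilon)$ | Tasks with base rate $p$ and $Q\ge\varepsilon$ |

*Table I. Notation.*

### Tasks and data sources

A *task* is a pair $(X,Y)$ with $Y\in\{0,1\}$ and $0<p<1$. A family of *protected features* is a random vector $A\in\{0,1\}^m$, with $m\ge0$, that is conditionally independent of $Y$ given $X$. Thus $\mathbb E[Y\mid X,A]=Q$, and declaring features protected does not change the Bayes accuracy. Every source of [1] has this form if $X$ denotes its entire input.

A feature with $\mu_j\in\{0,1\}$ is constant on $\{Q>0\}$. It imposes no constraint and is discarded.

### Predictors and evaluation metrics

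A *predictor* is a function $\hat Q\in[0,1]$ of $(X,A)$, giving the probability of outputting $1$. Its accuracy is
$$\operatorname{acc}(\hat Q)=1-p+\mathbb E[\hat Q(2Q-1)].\tag{1}$$
Its true positive rate on $\{A_j=1\}$ minus its true positive rate on $\{A_j=0\}$ is
$$\Delta_j(\hat Q)=\frac{\mathbb E[\hat QQA_j]}{p\mu_j}-\frac{\mathbb E[\hat QQ(1-A_j)]}{p(1-\mu_j)}=\frac{\mathbb E[\hat QQ(A_j-\mu_j)]}{p\mu_j(1-\mu_j)}.\tag{2}$$
The predictor satisfies EO if $\Delta_j(\hat Q)=0$ for all $j$. Nothing is required of intersections of groups.

**Definition 1.** The features *trivialize* the task if every predictor satisfying EO has accuracy at most $\tau$. They do so *with slope* $\Lambda\in(0,\infty)$ if every predictor satisfies
$$\operatorname{acc}(\hat Q)\le\tau+\Lambda\max_j|\Delta_j(\hat Q)|.$$
Trivializing with slope $\infty$ simply means trivializing.

A finite slope makes the impossibility robust: tolerating opportunity differences of size $\alpha$ gains at most $\Lambda\alpha$ in accuracy.

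## IV. The feasible region and its certificates

Following [1], consider the convex region
$$M=\{(\operatorname{acc}(\hat Q),\Delta(\hat Q)):\hat Q\text{ a predictor}\}\subseteq\mathbb R\times\mathbb R^m.$$
The best constant classifier lies at $(\tau,0)$. We show that the non-vertical hyperplanes supporting $M$ from above at this point correspond to one-sided approximations of $1/Q$.

**Definition 2.** A *certificate* is a combination $S=c_0+\sum_{j=1}^mc_jA_j$, with real coefficients, such that $\mathbb E[QS]=2p$ and either $QS\le1$ almost surely or $QS\ge1$ almost surely. Its *cost* is $p\sum_{j\ge1}|c_j|\mu_j(1-\mu_j)$.

The first inequality is the only possible one when $p<1/2$, and the second when $p>1/2$.

**Lemma 1.** *Let $\Lambda\in(0,\infty]$. The features trivialize the task with slope $\Lambda$ if and only if there is a certificate of cost at most $\Lambda$.*

*Proof.* We first show that trivializing with slope $\Lambda$ is equivalent to the existence of $\lambda\in\mathbb R^m$ with $\|\lambda\|_1\le\Lambda$ and
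$$a-\langle\lambda,d\rangle\le\tau\quad\text{for all }(a,d)\in M.\tag{3}$$
Such a $\lambda$ is clearly sufficient.

Conversely, let $\Lambda<\infty$. Then $M$ is disjoint from the open convex cone $\{a>\tau+\Lambda\|d\|_\infty\}$ and contains its apex. A separating hyperplane must have the form $a-\tau=\langle\lambda,d\rangle$ with $\|\lambda\|_1\le\Lambda$, which gives (3).

For $\Lambda=\infty$, consider the bounded concave function $\phi(d)=\sup\{a:(a,d)\in M\}$, for which $\phi(0)=\tau$. Its domain is symmetric about $0$, because $\Delta(1-\hat Q)=-\Delta(\hat Q)$. Hence $0$ is in the relative interior of the domain, and a supergradient of $\phi$ at $0$ satisfies (3).

Now the condition $\mathbb E[QS]=2p$ says that $S=2+\sum_jc_j(A_j-\mu_j)$. Put $\lambda_j=-p\mu_j(1-\mu_j)c_j$, so that $\|\lambda\|_1$ is the cost. By (1) and (2),
$$\operatorname{acc}(\hat Q)-\langle\lambda,\Delta(\hat Q)\rangle=1-p+\mathbb E[\hat Q(QS-1)].$$
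The maximum over $\hat Q$ is $1-p+\mathbb E[(QS-1)_+]$, whereas $\tau=1-p+(\mathbb E[QS-1])_+$. So (3) holds exactly when $QS-1$ does not take both signs. ∎

We will use two remarks when constructing certificates.

1. Any finitely-valued function of $X$ is a combination of the indicators of its level sets. Discarded features can be absorbed into $c_0$ without changing $QS$ or the cost.
2. It suffices to have $QS\le1$ and $\mathbb E[QS]\ge2p$, or $QS\ge1$ and $\mathbb E[QS]\le2p$. Multiplying $S$ by $2p/\mathbb E[QS]$ then gives a certificate.

## V. Impossibility for a given task

**Theorem 1.** *A task can be trivialized by finitely many protected features if and only if one of the following holds:*

- *(a) $\mathbb P(Q>0)>2p$;*
- *(b) $p>1/2$ and $\operatorname{ess\,inf}Q>0$;*
- *(c) $\mathbb P(Q>0)=2p$ and $Q$ takes finitely many values.*

*Proof.* Let $S$ be a certificate, and note that it takes finitely many values. If $QS\le1$, then $2p=\mathbb E[QS]\le\mathbb P(Q>0)$, with equality only if $Q=1/S$ on $\{Q>0\}$. This gives (a) or (c). Otherwise $QS\ge1$, with strict inequality on an event of positive probability. Then $2p>1$ and $Q\ge1/\max S$, which gives (b).

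For the converse we use the two remarks. In case (a), take finitely-valued functions $S_n\ge 0$ increasing to $1/Q$ on $\{Q>0\}$. Then $QS_n\le1$ and $\mathbb E[QS_n]\to\mathbb P(Q>0)>2p$. In case (b), $1/Q$ is bounded, so it has a finitely-valued upper approximation $S$ with $\mathbb E[QS]\le2p$. In case (c), take $S=1/Q$ on $\{Q>0\}$ and $S=0$ elsewhere. ∎

A deterministic task has $\mathbb P(Q>0)=p$ and satisfies none of the conditions. In contrast, every task in $\mathcal T(p,\varepsilon)$ with $p\ne1/2$ satisfies (a) or (b), however accurate its Bayes classifier is.

We next consider the setting of [1], where there is only one feature.

**Theorem 2.** *Let $0<\varepsilon\le p<1/2$. Every task in $\mathcal T(p,\varepsilon)$ can be trivialized by at most one binary feature if and only if*
$$p\le\frac1{2+\ln\frac{1-\varepsilon}{\varepsilon}}.$$
*In that case the feature can be taken to be $\mathbf 1\{Q\le t\}$ for some $t\le1/2$.*

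*Proof.* Put $\ell=\ln\frac{1-\varepsilon}\varepsilon$ and $g(t)=\min\{1,t/(1-t)\}$, so that $\int_\varepsilon^1g(t)t^{-2}dt=\ell+1$. For a task in $\mathcal T(p,\varepsilon)$, let $G(t)=\mathbb E[Q\mathbf 1\{Q\le t\}]\le p$. Since $\int_Q^1Qt^{-2}dt=1-Q$,
$$\int_\varepsilon^1G(t)\,t^{-2}\,dt=1-p.\tag{4}$$

*Case 1: $p(2+\ell)\le1$.* If $G<pg$ throughout $[\varepsilon,1/2]$, then (4) gives $1-p<p(\ell+1)$, a contradiction. So $G(t)\ge pt/(1-t)$ for some $t\in[\varepsilon,1/2]$. Let
$$S=1+(1/t-1)\mathbf 1\{Q\le t\}.$$
Then $QS\le1$ and $\mathbb E[QS]=p+(1/t-1)G(t)\ge2p$, as required.

*Case 2: $p(2+\ell)>1$.* Now $\theta=(1-p)/(p(\ell+1))$ lies in $(0,1)$. Define $G=0$ below $\varepsilon$, $G=\theta pg$ on $[\varepsilon,1)$, and $G(1)=p$. Integration by parts shows that $dG(t)/t$ has total mass $p+\theta p(\ell+1)=1$. Let $X=Q$ have this law. The task belongs to $\mathcal T(p,\varepsilon)$, and $\mathbb P(Q=1)=(1-\theta)p>0$.

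Suppose $S$ takes values $s\le s'$ and $QS\le1$. The atom at $Q=1$ forces $s\le1$. If $s'\le1$, then $\mathbb E[QS]\le p$. Otherwise $S=s'$ is possible only where $Q\le t:=1/s'$, and
$$\mathbb E[QS]\le p+(1/t-1)G(t)\le(1+\theta)p<2p.$$
So no single feature admits a certificate. ∎

The law in Case 2 is analogous to the equal-revenue distribution of auction theory.

**Example 1.** Suppose every input is positive with probability at least $1\%$ and the base rate is at most $15\%$. Then, whatever the task, one protected feature can force trivial accuracy. For $\varepsilon=10^{-6}$ the same holds up to a base rate of $6.3\%$.

## VI. The number of protected features

Let $N(p,\varepsilon,\Lambda)$ be the least $m$ such that each task in $\mathcal T(p,\varepsilon)$ can be trivialized with slope $\Lambda$ by at most $m$ binary features.

**Theorem 3.** *Fix $p\in(0,1)$ with $p\ne1/2$. As $\min\{\Lambda,1/\varepsilon\}\to\infty$, with $\Lambda=\infty$ allowed,*
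$$N(p,\varepsilon,\Lambda)=\bigl(2+o(1)\bigr)\min\Bigl\{1,\frac p{1-p}\Bigr\}\,\frac{\ln(1/\varepsilon)}{\ln\ln\min\{\Lambda,1/\varepsilon\}}.$$
*The upper bound is attained by features that are functions of $Q$.*

The proof is given in the supplementary material, and the idea is as follows. A certificate is a constant plus a subset sum of $c_1,\dots,c_m$, and the features choose the subset separately for each input. This sum has to follow $1/Q$, whose logarithm ranges over an interval of length $\ln(1/\varepsilon)$. When $p<1/2$ it is enough to do so on a fraction $p/(1-p)$ of the interval. By exploiting cancellation, a block of $n$ coefficients can follow $1/Q$ over a logarithmic length of about $\frac12n\ln n$. The slope limits the amount of cancellation, and hence the useful size of a block.

At $p=1/2$ no finite number suffices, by Theorem 1.

The saving in the denominator comes from overlap between groups, as the next result shows. For a feature with $k$ values, EO means that all $k$ groups have the same true positive rate.

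**Proposition 1.** *Fix $p\ne1/2$. Each task in $\mathcal T(p,\varepsilon)$ can be trivialized by one feature with at most $\lceil\ln(1/\varepsilon)/|\ln2p|\rceil$ values. As $\varepsilon\to0$, some tasks require $\Omega(\ln(1/\varepsilon))$ values.*

This is also proved in the supplementary material. It follows that if all intersections are protected, the worst-case number of binary features drops to $\log_2\ln(1/\varepsilon)+O(1)$.

## VII. Features independent of the label

The groups used so far are defined from $Q$ and may have very different base rates. Pinzón et al. [1] asked whether the impossibility requires a source that is itself unfair in some sense. We study one version of this question for a given task, by requiring each feature, taken separately, to be independent of $Y$.

Let $q_-$ and $q_+$ be the essential infimum and supremum of $Q$, and assume $0<q_-<q_+$. Define the *harmonic predictor*
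$$H=\frac{1/q_--1/Q}{1/q_--1/q_+}\in[0,1].$$

**Theorem 4.**

1. *$H$ satisfies EO for every protected feature that is independent of $Y$. Hence, if $\operatorname{acc}(H)>\tau$, no family of such features trivializes the task.*
2. *If $\operatorname{acc}(H)<\tau$, the task is trivialized by finitely many features, each uniform on $\{0,1\}$ and independent of $Y$.*

*Proof.* **Part 1.** We always have $\mathbb E[Q(A_j-\mu_j)]=0$. If $A_j$ is independent of $Y$, then also $\mathbb E[A_j-\mu_j]=0$. Since $QH$ is an affine function of $Q$, equation (2) gives $\Delta_j(H)=0$.

**Part 2.** As $H$ is strictly increasing in $Q$, their covariance is positive. By (1),
$$\operatorname{acc}(H)>1-p+(2p-1)\mathbb E[H]\ge1-\tau.$$
So $p\ne1/2$, and $\operatorname{acc}(H)$ lies strictly between $p$ and $1-p$. Put
$$\sigma=\operatorname{sign}(1-2p),\qquad\gamma=|1-2p|,\qquad\alpha=\sigma(\mathbb E[1/Q]-2).$$
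For every real $t$,
$$\gamma-t\alpha=\sigma\,\mathbb E[(1-2Q)(1-t/Q)].$$
At $t=q_-$ this is a positive multiple of $\sigma(1-p-\operatorname{acc}(H))>0$. At $t=q_+$ it is a positive multiple of $\sigma(p-\operatorname{acc}(H))<0$. Hence $\alpha>0$ and $t_0=\gamma/\alpha\in(q_-,q_+)$.

Let $u$ be the positive multiple of
$$\frac{\mathbf 1\{Q\le t_0\}}{\mathbb E[(t_0-Q)_+]}+\frac{\mathbf 1\{Q>t_0\}}{\mathbb E[(Q-t_0)_+]}$$
that has mean $\alpha$. Then $\mathbb E[u(Q-t_0)]=0$, so $\mathbb E[Qu]=\gamma$. The bounded variable $F=1/Q-\sigma u$ therefore satisfies $\mathbb E[F]=2$ and $\mathbb E[QF]=2p$.

We turn $F$ into features by systematic sampling [19]. Choose $\Gamma>0$ so large that $\varphi=\frac12+(F-2)/\Gamma\in[0,1]$, and choose $m\ge\Gamma/\min u$. Let $\xi$ be uniform on $[0,1)$ and independent of $(X,Y)$. For $1\le j\le m$, set
$$A_j=\mathbf 1\{(\xi+j/m)\bmod1<\varphi\}.$$
Then $\mathbb P(A_j=1)=\mathbb E[\varphi]=\frac12$ and $\mathbb P(A_j=1,Y=1)=\mathbb E[Q\varphi]=\frac p2$. So each $A_j$ is uniform and independent of $Y$.

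The average $\bar A$ of the features differs from $\varphi$ by at most $1/m$. Thus $S=2+\Gamma(\bar A-\frac12)$ satisfies $|S-F|\le\min u$ and $\mathbb E[QS]=2p$. Finally,
$$\sigma(1/Q-S)=u+\sigma(F-S)\ge0,$$
so $S$ is a certificate. ∎

**Example 2.** If $Q$ takes only the values $0.1$ and $0.9$, then $H$ is the Bayes classifier, and label-independent features cost no accuracy at all. Now let $Q$ take the values $0.01$, $0.1$, $0.9$ with probabilities $0.1$, $0.6$, $0.3$. The Bayes accuracy is $0.909$ and $\tau=0.669$, but $\operatorname{acc}(H)\approx0.472$. Groups of equal size and equal base rate can therefore remove the whole advantage over a constant.

## VIII. Conclusion and future work

Apart from the balanced case, every task whose soft label is bounded away from zero exhibits the impossibility of [1] for some choice of protected features. The number of features needed grows more slowly than $\ln(1/\varepsilon)$, and Theorem 3 determines it to first order. Unequal base rates are not always necessary, and the harmonic predictor tells when they are.

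We have not treated the boundary case $\operatorname{acc}(H)=\tau$, nor minimized the number of features in Theorem 4. It also remains to describe $N$ when $p\to1/2$ and $\varepsilon\to0$ together.

## References

[1] C. Pinzón, C. Palamidessi, P. Piantanida, F. Valencia. On the impossibility of non-trivial accuracy under fairness constraints. arXiv:2107.06944, 2021.

[2] C. Pinzón, C. Palamidessi, P. Piantanida, F. Valencia. On the incompatibility of accuracy and equal opportunity. *Machine Learning*, 2024.

[3] M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[4] R. Cummings, V. Gupta, D. Kimpara, J. Morgenstern. On the compatibility of privacy and fairness. *UMAP Adjunct*, 2019.

[5] S. Agarwal. *Trade-offs between fairness, interpretability, and privacy in machine learning*. Master's thesis, University of Waterloo, 2020.

[6] A. K. Menon, R. C. Williamson. The cost of fairness in binary classification. *Conference on Fairness, Accountability and Transparency*, 2018.

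[7] M. Kearns, S. Neel, A. Roth, Z. S. Wu. Preventing fairness gerrymandering: auditing and learning for subgroup fairness. *ICML*, 2018.

[8] T. Lechner, S. Ben-David, S. Agarwal, N. Ananthakrishnan. Impossibility results for fair representations. arXiv:2107.03483, 2021.

[9] E. Bachmat, I. Livni Navon. Fairness in limited resources settings. arXiv:2602.23026, 2026.

[10] T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, 1998.

[11] M. X. Goemans, S. Gupta, P. Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. *IPCO*, 2017.

[12] D. Hadzhi-Manich. On longest geometrically increasing sequences. Research Science Institute report, MIT, 2023.

[13] D. P. Moulton. An entropy-derived lower bound for the size of a set whose subset sums include the first $n$ powers of 2. Joint Mathematics Meetings, abstract 1145-VS-2338, 2019.

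[14] D. Grozev. Ordered linear dependence and subset-sum rank. arXiv:2612.10695, 2026.

[15] P. Erdős, A. Rényi. On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1963.

[16] B. Lindström. On a combinatorial problem in number theory. *Canad. Math. Bull.*, 1965.

[17] J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 1994.

[18] N. Alon, V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A*, 1997.

[19] W. G. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.*, 1949.

## Supplementary Material

### A. Proof of Theorem 3

Write
$$L=\ln(1/\varepsilon),\qquad T=\min\{L,\ln\Lambda\},\qquad\kappa=\min\{1,p/(1-p)\}.$$
We must show that $N=(2\kappa+o(1))L/\ln T$. Fix a small $\delta\in(0,1/2)$. All $o(1)$ terms refer to $T\to\infty$ with $p$ and $\delta$ fixed, and we let $\delta\to0$ at the end. Part 1 proves the upper bound, and Parts 2–4 prove the lower bound. Lemmas 2 and 3 are in Section C.

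**Part 1. Construction of the features.**

If $p<1/2$, put $\beta=\kappa/(1-\delta)^2$ and take $\delta$ small enough that $\beta<1$. If $p>1/2$, put $\beta=1$ and take $\delta$ small enough that $2p(1-\delta)\ge1$.

Let $n$ be the largest power of two not exceeding $T/(\ln T)^2$. Then
$$\ln n=(1+o(1))\ln T,\qquad n\ln n\le T/\ln T.$$
Let $W=\frac{1-\delta}2n\ln n$, and take the $n$ numbers $b_z$ given by Lemma 2. For $v\in[1,e^W]$, let $J(v)$ be the first subset, in a fixed order, whose sum lies in $[(1-\delta)v,v]$.

Given a task in $\mathcal T(p,\varepsilon)$, consider the odds $V=(1-Q)/Q<e^L$. The event $\{V\ge\delta\}$ is partitioned by the bands
$$\mathcal B_i=\{v_i\le V<v_ie^W\},\qquad v_i=\delta e^{iW},\qquad0\le i<K,$$
where $K=\lceil(L+\ln(1/\delta))/W\rceil$. Note that $K=(1+o(1))L/W\to\infty$.

Select the $\lceil\beta K\rceil$ bands with the largest values of $\mathbb E[(1-Q)\mathbf 1_{\mathcal B_i}]$. For each selected $i$ and each $z$, let $A_{i,z}$ indicate that $\mathcal B_i$ occurs and $z\in J(V/v_i)$. Define
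$$S=1+\sum_{i,z}v_ib_zA_{i,z}.$$
On the selected bands, $(1-\delta)(1-Q)\le Q(S-1)\le1-Q$. Elsewhere $S=1$. In particular $Q\le QS\le1$, so the factor $f=2p/\mathbb E[QS]$ lies in $[2p,2]$. We claim that $fS$ is a certificate.

If $p<1/2$, then $\mathbb E[(1-Q)\mathbf 1\{V<\delta\}]\le\delta p\le\delta(1-p)$. The selected bands thus contribute at least $\beta(1-\delta)(1-p)$ to $\mathbb E[1-Q]$, and
$$\mathbb E[QS]\ge p+\beta(1-\delta)^2(1-p)=2p.$$
So $f\le1$ and $fQS\le1$.

If $p>1/2$, all bands are selected, and $QS\ge1-\delta$ on them. Outside them $QS=Q>1/(1+\delta)>1-\delta$. So $fQS\ge2p(1-\delta)\ge1$.

At most one band is active at any input, and $Qv_i\le QV\le1$ on $\mathcal B_i$. Since $p\mu_j=\mathbb E[QA_j]$ for every feature, the cost of $fS$ is at most
$$2\,\mathbb E\Bigl[Q\sum_{i,z}v_i|b_z|A_{i,z}\Bigr]\le2n^n\le2e^{T/\ln T}\le\Lambda$$
for large $T$. Lemma 1 now gives
$$N\le n\lceil\beta K\rceil=(1+o(1))\,\frac{2\beta}{1-\delta}\cdot\frac L{\ln T}.$$
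As $\delta\to0$, the coefficient tends to $2\kappa$.

**Part 2. A task spread over all scales.**

Let $U$ be uniform on $(0,L)$. Set $X=Q=e^{-U}$ with probability $\rho$, and $X=Q=1$ otherwise, where
$$\rho=\frac{1-p}{1-\mathbb E[e^{-U}]}=1-p+o(1).$$
For large $L$ we have $1-p\le\rho<1$, and the task belongs to $\mathcal T(p,\varepsilon)$. Let $\mathbb P'$ and $\mathbb E'$ denote conditioning on $Q<1$.

Put $C=2/(1-p)$. We claim that every certificate $S$ satisfies
$$\mathbb P'(\delta\le QS\le1/\delta)\ge\kappa-C\delta-o(1).\tag{5}$$
If $p<1/2$, then $QS\le1$, so
$$2p=\mathbb E[QS]\le1-\rho+\rho\bigl(\delta+\mathbb P'(QS\ge\delta)\bigr),$$
which gives (5). If $p>1/2$, then $QS\ge1$ and $\mathbb E'[QS]\le2p/\rho\le C$, and (5) follows from Markov's inequality.

**Part 3. Each coefficient matters on a limited range of scales.**

Suppose that $m$ features trivialize this task with slope $\Lambda$. We may assume $m\le3L/\ln T$, since otherwise the desired lower bound already holds. Take a certificate $S=\sum_{j=0}^mc_jA_j$ of cost at most $\Lambda$, where $A_0=1$.

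At a given input, call the index $j$ *small* if $Q|c_j|<1$, and *large* if $Q|c_j|>\Lambda^2$. For each $j$,
$$\mathbb E'\bigl[Q|c_j|\mathbf 1\{Q|c_j|<1\}\bigr]=\frac1L\int_0^Le^{-u}|c_j|\,\mathbf 1\{e^{-u}|c_j|<1\}\,du\le\frac1L.$$
Since $(m+1)/L=o(1)$, the small indices contribute at most $\delta/2$ in absolute value to $QS$, except with $\mathbb P'$-probability $o(1)$.

There are no large indices if $\Lambda=\infty$. If $\Lambda<\infty$, we may assume from the outset that $\mu_j\le1/2$ for all $j\ge1$: replacing $A_j$ by $1-A_j$ and adjusting the coefficients preserves both $S$ and its cost. The cost bound then gives $p\sum_{j\ge1}|c_j|\mu_j\le2\Lambda$. Also $c_0=2-\sum_{j\ge1}c_j\mu_j$, so $p|c_0|\le2+2\Lambda$. Therefore
$$\mathbb E'\Bigl[Q\sum_{j=0}^m|c_j|A_j\Bigr]\le\frac{2+4\Lambda}{1-p}.$$
By Markov's inequality, the $\mathbb P'$-probability that some large index has $A_j=1$ is $O(1/\Lambda)=o(1)$.

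Let $\mathcal U$ be the set of $u\in[0,L]$ for which some $a\in\{0,1\}^{m+1}$ satisfies
$$\frac\delta2\le e^{-u}\langle c,a\rangle\le\frac2\delta,\qquad\text{and}\qquad a_j=1\ \Rightarrow\ 1\le e^{-u}|c_j|\le\Lambda^2.\tag{6}$$
This set is a finite union of intervals. On the event in (5), and outside the two exceptional events above, setting the small coordinates of $(A_0,\dots,A_m)$ to zero gives such a vector $a$ for $u=U$. Hence the length of $\mathcal U$ satisfies
$$|\mathcal U|\ge(\kappa-C\delta-o(1))L.\tag{7}$$

**Part 4. Counting the scales.**

Put $R=\lceil\ln T\rceil$ and $h=\ln(4R/\delta^2)=(1+o(1))\ln R$. By averaging over translations, some translate of $h\mathbb Z$ meets $\mathcal U$ in $r\ge|\mathcal U|/h$ points $u_1<\dots<u_r$. Choose corresponding vectors $a^1,\dots,a^r$ as in (6).

The numbers $s_i=\langle c,a^i\rangle$ are positive, and $s_{i+1}/s_i\ge e^h\delta^2/4=R$. For fixed $j$, the second condition in (6) confines the points $u_i$ with $a^i_j=1$ to an interval of length at most $\min\{L,2\ln\Lambda\}\le2T$. There are thus at most $2T/h+1\le2T$ such points.

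Lemma 3, with $D=2T$, gives
$$|\mathcal U|\,\frac{\ln R}h\le r\ln R\le(m+1)\ln\bigl(2R\sqrt{2T}\bigr)=(m+1)\bigl(\tfrac12+o(1)\bigr)\ln T.$$
Combining this with (7), and using $L/\ln T\to\infty$, we obtain
$$m\ge(2\kappa-2C\delta-o(1))\frac{L}{\ln T}.$$
Letting $\delta\to0$ completes the proof. ∎

### B. Proof of Proposition 1

Equal true positive rates across $k$ disjoint groups is equivalent to EO for their $k$ indicators. So Lemma 1 applies, with $S$ an arbitrary function of the group.

For the upper bound, cover $[1,1/\varepsilon]$ by $\lceil L/|\ln2p|\rceil$ consecutive intervals whose endpoints have ratio $e^{|\ln2p|}$. Group the inputs according to the interval containing $1/Q$. If $p<1/2$, let $S$ be the left endpoint, so that $2p\le QS\le1$. If $p>1/2$, let $S$ be the right endpoint, so that $1\le QS\le2p$. Rescaling gives a certificate.

For the lower bound, use the task of Part 2 with $\delta=\kappa/(2C)$. Each value $s$ of a certificate satisfies $\delta\le Qs\le1/\delta$ with $\mathbb P'$-probability at most $2\ln(1/\delta)/L$. By (5), the certificate takes $\Omega(L)$ values. ∎

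### C. Lemmas

**Lemma 2.** *Fix $\delta\in(0,1/2)$. For every sufficiently large $n=2^k$ there are $n$ real numbers $b_z$, with $\sum_z|b_z|\le n^n$, that have the following property. For each $v$ with $0\le\ln v\le\frac{1-\delta}2n\ln n$, some subset of them has its sum in $[(1-\delta)v,v]$.*

*Proof.* Put
$$g=\lceil2/\delta\rceil,\qquad d=\lceil(1-\delta/2)k/2\rceil,\qquad B=2^d/g,\qquad\eta=1/(B-1).$$
List the subsets of $\{1,\dots,k\}$ with more than $d$ elements as $I_1,\dots,I_r$, in order of non-decreasing size. By the law of large numbers, $r=(1-o(1))n$ as $k\to\infty$. Hence, for large $k$, we have $2\le B\le n/2$ and $r\ln B\ge\frac{1-\delta}2n\ln n$.

For $z\in\{-1,1\}^k$, let $\chi_j(z)=\prod_{l\in I_j}z_l$, and define
$$b_z=\frac2{(1+\eta)n}\sum_{j=1}^rB^j\chi_j(z).$$
Then $\sum_z|b_z|\le4B^r\le n^n$.

Given $v\in[1,B^r]$, choose $i\in\{1,\dots,r\}$ with $B^{i-1}\le v\le B^i$, and let $t=\lfloor gv/B^{i-1}\rfloor\in[g,2^d]$. The set $\{\chi_i=1\}$ consists of $2^{|I_i|-1}$ subcubes, each obtained by fixing the coordinates in $I_i$. Let $J$ be the union of $t\,2^{|I_i|-1-d}$ of them, so that $|J|=nt/2^{d+1}$.

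We evaluate $\sum_{z\in J}\chi_j(z)$ in three cases.

- For $j=i$, the sum is $|J|$.
- For $j>i$, the set $I_j$ contains a coordinate outside $I_i$. Flipping that coordinate preserves $J$ and negates $\chi_j$, so the sum is $0$.
- For $j<i$, its absolute value is at most $|J|$.

Since $\sum_{j<i}B^j\le\eta B^i$, there is $\theta\in[-1,1]$ with
$$\sum_{z\in J}b_z=\frac{tB^{i-1}}g\cdot\frac{1+\theta\eta}{1+\eta}.$$
The first factor lies in $[(1-\delta/2)v,v]$. The second lies in $[1-\delta/2,1]$ for large $k$. ∎

**Lemma 3.** *Let $c\in\mathbb R^n$ and $a^1,\dots,a^r\in\{0,1\}^n$, let $R\ge2$ be an integer, and let $D\ge1$. Suppose that the numbers $s_i=\langle c,a^i\rangle$ are positive and satisfy $s_{i+1}\ge Rs_i$. Suppose also that each coordinate equals $1$ in at most $D$ of the vectors. Then*
$$r\ln R\le n\ln\bigl(2R\sqrt D\bigr).$$

*Proof.* Let $Z_1,\dots,Z_r$ be independent and uniform on $\{0,\dots,R-1\}$, and put $w=\sum_iZ_ia^i$. Since $(R-1)\sum_{l<i}s_l<s_i$, the number $\langle c,w\rangle=\sum_iZ_is_i$ determines all the $Z_i$. So $w$ has entropy $r\ln R$.

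An integer-valued variable of variance $\nu$ has entropy at most $\frac12\ln\bigl(2\pi e(\nu+\frac1{12})\bigr)$. Indeed, its entropy equals the differential entropy of its sum with an independent uniform variable on $[0,1]$, and Gaussians maximize differential entropy for a given variance.

Each coordinate of $w$ is integer-valued with variance at most $D(R^2-1)/12$. Its entropy is therefore at most
$$\tfrac12\ln\bigl(2\pi eDR^2/12\bigr)\le\ln\bigl(2R\sqrt D\bigr).$$
Subadditivity of entropy over the $n$ coordinates gives the claim. ∎
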